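# On least favourable covariances for spectral clustering under Gaussian mixture models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limiting worst-case misclustering probability of the rule that splits a two-component Gaussian mixture by the sign of the first principal component score. The worst case is over all covariance matrices, at a fixed signal-to-noise ratio $\eta$ and a fixed ratio $\kappa$ of dimension to sample size. Isotropic noise need not be least favourable. The value of $\eta$ needed to beat random guessing rises from $\sqrt\kappa$ to $1+\sqrt\kappa$ for a common covariance, and it rises further for unequal covariances exactly when $\kappa>3.606\ldots$. For $\kappa\ge3$, the best threshold attainable by any procedure is shown to be $1+\sqrt\kappa$.

**MSC2020:** 62H30, 62H25, 62C20.

**Keywords:** clustering, high-dimensional regime, least favourable covariance, misclustering probability.

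## 1. Introduction

One of the simplest ways to divide a sample into two groups is to look at the signs of its first principal component scores. This spectral clustering algorithm needs no model for the within-cluster covariances, so it is typically used when little is known about them.

Its behaviour under isotropic noise is well understood. Cai and Zhang (2018), Löffler, Zhang and Zhou (2021) and Zhang and Zhou (2024) treated a diverging signal. At a fixed signal strength, the phase transition follows from Paul (2007) and Benaych-Georges and Nadakuditi (2012). For non-isotropic noise, Abbe, Fan and Wang (2022) and Huang and Gu (2025) obtained error exponents for methods based on the hollowed Gram matrix, again for a diverging signal. Couillet and Benaych-Georges (2016) analysed kernel spectral clustering for given covariances with nearly equal traces, and Hong, Balzano and Fessler (2018) analysed principal components under given sample-wise noise levels. Recently, Kawamoto, Goto and Tsukuda (2026) studied the sign rule for two arbitrary covariance matrices. They measured the difficulty of the problem by
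$$\eta=\|\mu\|^2\big/\max_{j=-1,1}\lambda_1(\Sigma_j)$$
and proved consistency when $\eta$ grows fast enough.

These results do not say what a given finite value of $\eta$ guarantees, or which covariances are worst. Isotropic noise is the obvious candidate, since it has the largest permitted variance in every direction. In this paper, we compute the worst case exactly and find that this guess can fail badly. At moderate $\eta$, the worst common covariance is one for which the clusters are perfectly separable. We also solve the problem for unequal covariances, with and without a bound on the dimension. For $\kappa\geq3$, we determine how much of the resulting increase in the threshold is unavoidable for every procedure.

## 2. Model and worst-case misclustering probability

Let $(\theta_i,X_i)$, $i=1,\dots,m$, be independent. The label $\theta_i$ is uniform on $\{-1,1\}$, and $X_i\sim\mathcal N_n(j\mu,\Sigma_j)$ given $\theta_i=j$. Write $\lambda_1(\cdot)$ and $\gamma_1(\cdot)$ for the largest eigenvalue and its eigenvector, and $\|\cdot\|$ for the Euclidean or operator norm. The algorithm returns
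$$\hat\theta_i=\operatorname{sgn}\langle\gamma_1(S_m),X_i\rangle,\qquad S_m=\frac1m\sum_{i=1}^mX_iX_i^\top,$$
where $\operatorname{sgn}0=1$. For this or any other procedure, we replace $\hat\theta$ by $-\hat\theta$ if that gives fewer errors. The *misclustering probability* is the expected proportion of errors, and it is at most $1/2$.

Fix $\eta,\kappa>0$ and consider the models satisfying
$$\|\mu\|^2=\eta,\qquad O\preceq\Sigma_j\preceq I_n\quad(j=-1,1).\tag{2.1}$$
Up to scale, these are the models with signal-to-noise ratio at least $\eta$. We use three nested classes of such models:

- $\mathcal P^{\rm eq}_m$: $n\le\kappa m$ and $\Sigma_1=\Sigma_{-1}$;
- $\mathcal P^{\rm dim}_m$: $n\le\kappa m$;
- $\mathcal P^{\rm tr}_m$: $n$ is arbitrary and $\operatorname{tr}\Sigma_j^2\le\kappa m$ for $j=-1,1$.

Let $\mathcal R_m^{\rm eq}$, $\mathcal R_m^{\rm dim}$ and $\mathcal R_m^{\rm tr}$ be the suprema of the misclustering probability of the algorithm over these classes. Rescaling the data shows that each is non-increasing in $\eta$. Singular covariances are allowed only to simplify the extremal examples, whose zero eigenvalues may be replaced by sufficiently small positive numbers.

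The following quantities describe a single model with $\eta>1$. For positive weights $p=(p_1,p_{-1})$ with sum one, put
$$\bar\Sigma=\sum_jp_j\Sigma_j,\quad \ell=\lambda_1(\bar\Sigma+\mu\mu^\top),\quad t=\ell-1,\quad R=(\ell I-\bar\Sigma)^{-1},\quad v=R\mu.\tag{2.2}$$
Then $t\in[\eta-1,\eta]$, and $v$ is the leading eigenvector of $\bar\Sigma+\mu\mu^\top$, normalized by $\langle v,\mu\rangle=1$. For $j,k\in\{1,-1\}$, define
$$a_j=v^\top\Sigma_jv,\quad \tau_{jk}=\frac{\operatorname{tr}(\Sigma_jR\Sigma_kR)}m,\quad L_{jk}=2p_k^2\tau_{jk},\quad x=(I-L)^{-1}(\mathbf 1+a)-\mathbf 1.\tag{2.3}$$
The pair $x$ is used only when the spectral radius $\varrho(L)$ is less than one. We call $p$ *balanced* if
$$\frac1{2p_1}+\frac{\operatorname{tr}(\Sigma_1R)}m=\frac1{2p_{-1}}+\frac{\operatorname{tr}(\Sigma_{-1}R)}m.\tag{2.4}$$
Balanced weights exist by the intermediate value theorem.

Finally, let $\Psi(x)=\Phi(-x^{-1/2})$ and $\Psi(0)=0$, where $\Phi$ is the standard normal distribution function. Lemma 4.1 will show that, for balanced weights, the error in class $j$ is asymptotically $\Psi(x_j)$.

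## 3. Main results

All limits are taken as $m\to\infty$ with $\eta$ and $\kappa$ fixed. We begin with a common covariance.

**Theorem 3.1.** *If $\eta\le1+\sqrt\kappa$, then $\mathcal R_m^{\rm eq}\to1/2$. If $\eta>1+\sqrt\kappa$, then*
$$\mathcal R_m^{\rm eq}\to\max\left\{\Phi\left(-\sqrt{\frac{\eta^2-\kappa}{\eta+\kappa}}\right),\ \Phi\left(-\sqrt{\frac{(\eta-1)^2-\kappa}{\kappa}}\right)\right\}.\tag{3.1}$$
*With $n=\lfloor\kappa m\rfloor$, the first term is attained in the limit by the covariance $I_n$, and the second by $I_n-\mu\mu^\top/\eta$. The first term is the maximum if and only if $\eta(\eta-1)^2\ge\kappa(3\eta-1)$.*

**Remark 1.** Under $I_n-\mu\mu^\top/\eta$ there is no noise along $\mu$, and the Bayes error is zero. The algorithm suffers because noise along $\mu$ helps to lift that direction out of the bulk of the spectrum. For example, let $\kappa=1$. At $\eta=2$, the limiting error is $\Phi(-1)\approx0.159$ under isotropy and $1/2$ in the worst case. Isotropy becomes least favourable at $\eta=(3+\sqrt5)/2$.

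For unequal covariances, the problem reduces to one about $2\times2$ matrices. Let $O\preceq A_1,A_{-1}\preceq I_2$ and $q\in(0,1/2]$. Compute $t$ and $a$ from (2.2) and (2.3), using the mean $(\sqrt\eta,0)^\top$, the covariances $A_j$ and the weights $p=(1-q,q)$. Put
$$\zeta=\frac{(1-2q)(t+q)}{2q(1-q)},\qquad \tau^*_{jk}=\frac{\kappa-\zeta}{t^2}+\frac{\zeta\,1\{j=k=1\}}{(t+q)^2}.\tag{3.2}$$
Define $L^*$ and $x^*$ by (2.3) with $\tau^*$ in place of $\tau$. Let $\mathcal C$ be the compact set of triples $(A_1,A_{-1},q)$ with $\zeta\le\kappa$.

**Theorem 3.2.** *Let*
$$\eta_*(\kappa)=\max\left\{1+\sqrt\kappa,\ \frac{(1+\sqrt{2\kappa})^2}{2+\sqrt{2\kappa}}\right\}.$$
*If $\eta<\eta_*(\kappa)$, then $\mathcal R_m^{\rm dim}\to1/2$. If $\eta>\eta_*(\kappa)$, then $\varrho(L^*)<1$ on $\mathcal C$ and*
$$\mathcal R_m^{\rm dim}\to\max_{\mathcal C}\frac{\Psi(x_1^*)+\Psi(x_{-1}^*)}2<\frac12.$$
*For a maximizing triple, the limit is attained by $n=\lfloor\kappa m\rfloor$, $\mu=\sqrt\eta\,e_1$ and*
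$$\Sigma_1=A_1\oplus I_{n-2},\qquad\Sigma_{-1}=A_{-1}\oplus I_{n-2-n_0}\oplus O_{n_0},\qquad n_0/m\to\zeta.\tag{3.3}$$

**Remark 2.** The second term in $\eta_*$ is the larger one exactly when
$$\kappa>\kappa_*=\tfrac14\Bigl(1+\sqrt{5+2\sqrt2}\Bigr)^2=3.606\ldots.$$
Unequal covariances therefore raise the threshold only when the dimension exceeds about $3.6$ times the sample size. The mechanism is visible in (2.4): the class with the larger value of $\operatorname{tr}(\Sigma_jR)$ receives the larger weight, so the other class is partly wasted.

When only the effective dimension is bounded, one class can be wasted completely. Define
$$U_c(t)=\frac{t(t+1-\eta)+c}{t^2-c},\qquad V_c(t)=\frac{(2t+1-\eta)(t+c)}{(t+1)(t^2-c)}.$$

**Theorem 3.3.** *If $\eta\le1+\sqrt{2\kappa}$, then $\mathcal R_m^{\rm tr}\to1/2$. If $\eta>1+\sqrt{2\kappa}$, then*
$$\mathcal R_m^{\rm tr}\to\max_{\eta-1\le t\le\eta}\frac{\Psi(U_{2\kappa}(t))+\Psi(V_{2\kappa}(t))}2,$$
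*and the supremum of $\mathbb P(\hat\theta_i\ne\theta_i\mid\theta_i=j)$ over $\mathcal P^{\rm tr}_m$ tends to $\max_{\eta-1\le t\le\eta}\Psi(V_{2\kappa}(t))$.*

The next theorem separates the cost of non-isotropy from the cost of using this particular algorithm.

**Theorem 3.4.**

(i) *If $\kappa\ge3$ and $\eta<1+\sqrt\kappa$, then the worst-case misclustering probability over $\mathcal P_m^{\rm eq}$ tends to $1/2$ for every sequence of procedures.*

(ii) *If $\kappa>0$ and $\eta>1+\sqrt\kappa$, then there is a polynomial-time procedure whose worst-case misclustering probability over $\mathcal P_m^{\rm tr}$ has limit superior less than $1/2$.*

**Remark 3.** For $\kappa\ge3$, the minimax threshold is thus $1+\sqrt\kappa$ in all three classes, whereas the algorithm succeeds under isotropy as soon as $\eta>\sqrt\kappa$. Removing noise in an unknown direction makes the problem strictly harder. Moitra, Perry and Wein (2016) found an analogous effect for the stochastic block model.

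In this range of $\kappa$, the algorithm attains the minimax threshold always over $\mathcal P^{\rm eq}_m$, never over $\mathcal P^{\rm tr}_m$, and over $\mathcal P_m^{\rm dim}$ exactly when $\kappa\le\kappa_*$. We do not determine the minimax threshold for $\kappa<3$, nor the limit in Theorem 3.2 at the single point $\eta=\eta_*(\kappa)$ when $\kappa>\kappa_*$.

In lower dimension, the algorithm attains the minimax risk itself.

**Corollary 3.5.** *Let $\eta>1$ and $n=o(m)$. Over the models (2.1) with $\Sigma_1=\Sigma_{-1}$, the worst-case misclustering probability of the algorithm and the minimax misclustering probability both tend to $\Phi(-\sqrt\eta)$.*

We close this section with a comparison to the nearest results. The condition of Kawamoto, Goto and Tsukuda (2026) forces $\eta\gtrsim n/\sqrt m$, which is of order $\sqrt m$ when $n\asymp m$. The error exponents of Abbe, Fan and Wang (2022) and Huang and Gu (2025) require a diverging signal, so they do not locate the thresholds above.

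The two terms in (3.1) can each be derived from Benaych-Georges and Nadakuditi (2011, 2012). The content of Theorem 3.1 is that no other covariance is worse. Up to a change of variables, (2.4) and $L$ come from the fixed-point system and stability matrix of Benaych-Georges and Couillet (2016), who assume $n\asymp m$. We give a separate proof of the estimates we need, because Theorem 3.3 involves unbounded $n/m$ and a vanishing weight.

## 4. Proofs

### 4.1. Proof of Theorem 3.1

We first record three bounds, valid for every model in $\mathcal P_m^{\rm tr}$ with $\eta>1$ and every $p$. Put $\nu=\|v\|^2$. Since $\bar\Sigma v=\ell v-\mu$ and $\bar\Sigma^2\preceq\bar\Sigma$,
$$\ell^2\nu-2\ell+\eta=\|\bar\Sigma v\|^2\le v^\top\bar\Sigma v=\ell\nu-1.$$
Together with $\|R\|\le1/t$ and the Cauchy–Schwarz inequality, this gives
$$a_j\le\nu\le\frac{2t+1-\eta}{t(t+1)},\qquad 1+\sum_jp_ja_j=\ell\nu\le\frac{2t+1-\eta}t,\qquad 0\le\tau_{jk}\le\frac\kappa{t^2}.\tag{4.1}$$
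The upper bound on $\nu$ is an equality when $\bar\Sigma$ is a projection.

Let $\Sigma_1=\Sigma_{-1}$ and $\eta>1+\sqrt\kappa$. Then $p=(1/2,1/2)$ is balanced, and $\varrho(L)=\tau_{11}\le\kappa/(\eta-1)^2<1$. By Lemma 4.1 below, the misclustering probability along any sequence of models is $\Psi(x_1)+o(1)$, where
$$x_1=\frac{1+a_1}{1-\tau_{11}}-1\le\frac{t(2t+1-\eta)}{t^2-\kappa}-1=U_\kappa(t).$$
The derivative $U_\kappa'(t)$ has the sign of $(\eta-1)(t+\kappa/t)-4\kappa$, which increases for $t>\sqrt\kappa$. Hence the maximum of $U_\kappa$ on $[\eta-1,\eta]$ is one of the endpoint values
$$U_\kappa(\eta)=\frac{\eta+\kappa}{\eta^2-\kappa},\qquad U_\kappa(\eta-1)=\frac\kappa{(\eta-1)^2-\kappa}.$$

The matrices $I_n$ and $I_n-\mu\mu^\top/\eta$ are projections, with $t=\eta$ and $t=\eta-1$ respectively. For both, $\tau_{11}\to\kappa/t^2$, so both endpoint values are attained. Cross-multiplication gives the stated comparison between them.

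As $\eta\downarrow1+\sqrt\kappa$, the limit (3.1) tends to $1/2$. Monotonicity in $\eta$ then settles the case $\eta\le1+\sqrt\kappa$. ∎

The lemma just used underlies all our results on the algorithm. It is proved in Section 4.5.

**Lemma 4.1.** *Let $\eta>1$. Take any sequence of models in $\mathcal P_m^{\rm tr}$, and weights $p=p(m)$ such that the two sides of (2.4) differ by $o(1)$ and $\limsup\varrho(L)<1$. Then, for $j=-1,1$,*
$$\mathbb P(\hat\theta_i\ne\theta_i\mid\theta_i=j)=\Psi(x_j)+o(1).$$

### 4.2. Proof of Theorem 3.2

*Reduction to $\mathcal C$.* Let $\eta>1$, and take a model in $\mathcal P_m^{\rm dim}$ with balanced weights. By symmetry, assume $q=p_{-1}\le1/2$. Compress $\Sigma_1$ and $\Sigma_{-1}$ to a plane containing $\mu$ and $v$, adding a zero coordinate if $n=1$. This gives matrices $A_1,A_{-1}$ with the same $\ell$ and $a$.

Put $D_j=R^{1/2}\Sigma_jR^{1/2}$. Then $O\preceq D_j\preceq R\preceq I/t$ and $\tau_{jk}=\operatorname{tr}(D_jD_k)/m$. From $\ell D_1\preceq\ell R=I+(1-q)D_1+qD_{-1}$, we obtain
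$$(t+q)D_1\preceq I+qD_{-1}.\tag{4.2}$$
Equation (2.4) says that $\operatorname{tr}(D_1-D_{-1})/m=\zeta/(t+q)$. Taking traces in (4.2) therefore gives
$$\operatorname{tr}D_{-1}/m\le(\kappa-\zeta)/t.$$
It follows that $\zeta\le\kappa$ and $\tau_{j,-1}\le(\kappa-\zeta)/t^2$. Taking traces of the squares in (4.2) gives
$$(t+q)^2\tau_{11}\le\kappa+(\kappa-\zeta)\Bigl(\frac{2q}t+\frac{q^2}{t^2}\Bigr)=(t+q)^2\tau^*_{11}.$$
Thus $(A_1,A_{-1},q)\in\mathcal C$ and $L\le L^*$ entrywise. If $\varrho(L^*)<1$, then $\varrho(L)\le\varrho(L^*)$, and $x\le x^*$ by the Neumann series.

Conversely, for any triple in $\mathcal C$, the model (3.3) satisfies (2.4) up to $o(1)$ and has $\tau\to\tau^*$. In view of Lemma 4.1, it remains to decide when $\varrho(L^*)<1$.

*The spectral radius.* Fix $\ell$. Put $r=q/(1-q)\in(0,1]$ and $s=t+\ell r=(t+q)/(1-q)$. Then
$$2\zeta=\frac{s(1-r)}r=\frac tr+1-\ell r,$$
and $L^*$ is similar to
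$$\frac{2(\kappa-\zeta)}{t^2}\,pp^\top+\omega\,e_1e_1^\top,\qquad\omega=\frac{2\zeta}{s^2}=\frac{1-r}{rs}.$$
Both $\zeta$ and $\omega$ decrease strictly in $r$. Let $r_0\in(0,1)$ be the point where $\omega=1$, and let $s_0$ be the corresponding value of $s$. At this point $2\zeta=s_0^2$ and $r_0=1/(1+s_0)$. Since $1+s=\ell(1+r)$,
$$\ell=(1+s_0)^2/(2+s_0),\tag{4.3}$$
and the right-hand side increases in $s_0$.

For $r>r_0$ with $\zeta\le\kappa$, the inequality $\varrho(L^*)<1$ is equivalent to
$$2(\kappa-\zeta)\Bigl\{\frac{(1-q)^2}{1-\omega}+q^2\Bigr\}<t^2.$$
We have $1-q=1/(1+r)$ and
$$\frac1{1-\omega}+r^2=\frac{r(1+r)(t+\ell r^2)}{\ell r(1+r)-1}.$$
The condition therefore becomes $2\kappa<f(r)$, where
$$f(r)=2\zeta+\frac{t^2(1+r)\{\ell r(1+r)-1\}}{r(t+\ell r^2)}=1+t^2-\ell r+\frac{t\ell(t+\ell)r}{t+\ell r^2}.$$
Likewise, $\varrho(L^*)=1$ when $2\kappa=f(r)$. Note that $f(r_0)=s_0^2$ and $f(1)=2t^2$. The derivative
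$$f'(r)=-\ell+t\ell(t+\ell)\frac{t-\ell r^2}{(t+\ell r^2)^2}$$
decreases while $\ell r^2\le t$ and is negative afterwards. Hence $f\ge\min\{s_0^2,2t^2\}$ on $[r_0,1]$.

*The case $\eta>\eta_*(\kappa)$.* Since $\ell\ge\eta$, (4.3) gives $s_0^2>2\kappa$, and also $2t^2>2\kappa$. The constraint $\zeta\le\kappa$ then forces $r>r_0$, and $f(r)>2\kappa$. So $\varrho(L^*)<1$ on $\mathcal C$, uniformly by compactness. Lemma 4.1 gives the asserted limit.

*The case $\eta<\eta_*(\kappa)$.* By Theorem 3.1, we may assume $\eta>1+\sqrt\kappa$. Take $A_1=A_{-1}=O$, so that $\ell=\eta$ and $f(r_0)<2\kappa<f(1)$. Let $r_1$ be the largest root of $f=2\kappa$ in $(r_0,1)$.

On $[r_1,1]$ we have $2\zeta<s_0^2<2\kappa$, so all entries of $L^*$ are positive. Moreover, $\varrho(L^*)<1$ for $r>r_1$, and $\det(I-L^*)\to0$ as $r\downarrow r_1$. Both off-diagonal entries of $(I-L^*)^{-1}$ therefore diverge, and so do $x_1^*$ and $x_{-1}^*$. Apply Lemma 4.1 to (3.3) for fixed $r>r_1$, and then let $r\downarrow r_1$. This gives $\mathcal R_m^{\rm dim}\to1/2$. ∎

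### 4.3. Proof of Theorem 3.3

Let $\eta>1+\sqrt{2\kappa}$ and take balanced weights. Put $\omega=2\kappa/t^2\le2\kappa/(\eta-1)^2<1$. By (4.1), $L_{jk}\le\omega p_k$. Hence $\varrho(L)\le\omega$, and Lemma 4.1 applies.

With $\bar x=\sum_kp_kx_k$, the identity $x=a+L(\mathbf 1+x)$ gives $x_j\le a_j+\omega(1+\bar x)$. Averaging over $j$ with the weights $p_j$ yields $1+\bar x\le\ell\nu/(1-\omega)$. By (4.1),
$$\min_jx_j\le\bar x\le U_{2\kappa}(t),\qquad\max_jx_j\le\nu+\frac{\omega\ell\nu}{1-\omega}\le V_{2\kappa}(t).$$
This proves the upper bounds.

For the lower bounds, fix $t_0\in[\eta-1,\eta]$ and let $\mu$ lie in the first two coordinates. By continuity, there is a rank-one projection $\Pi$ of that plane with $\lambda_1(\Pi+\mu\mu^\top)=t_0+1$. With $n_1=\lfloor\kappa m\rfloor-3$, put
$$\Sigma_1=\Pi\oplus I_{n_1}\oplus m^{-2}I_{m^4},\qquad\Sigma_{-1}=I_2\oplus I_{n_1}\oplus O_{m^4}.$$
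This model belongs to $\mathcal P_m^{\rm tr}$. Here $\operatorname{tr}(\Sigma_1R)/m\to\infty$, while $\operatorname{tr}(\Sigma_{-1}R)/m$ is bounded. So (2.4) forces $p_{-1}\to0$.

Consequently $t\to t_0$, $L_{j1}\to2\kappa/t_0^2$ and $L_{j,-1}\to0$. Also $a_{-1}=\nu$, and the bound on $\nu$ in (4.1) becomes an equality in the limit. Hence $x_1\to U_{2\kappa}(t_0)$ and $x_{-1}\to V_{2\kappa}(t_0)$.

For $t_0=\eta-1$, both limits diverge as $\eta\downarrow1+\sqrt{2\kappa}$. Monotonicity in $\eta$ completes the proof. ∎

### 4.4. Proofs of Theorem 3.4 and Corollary 3.5

**Proof of Theorem 3.4(i).** We use a hidden-direction prior, as in Diakonikolas, Kane and Stewart (2017), and the second moment method, as in Banks et al. (2018). Let $n=\lfloor\kappa m\rfloor$, $\eta_0=1+\sqrt\kappa$ and $\beta=\eta/\eta_0<1$. Draw $w$ uniformly from the unit sphere, and set
$$\mu=\sqrt\eta\,w,\qquad\Sigma_1=\Sigma_{-1}=I-\beta ww^\top.$$

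Let $f_{w,j}$ be the density of class $j$ relative to $\mathcal N_n(0,I)$, and let $\mathbb E_0$ denote expectation for standard normal data. In terms of the orthonormal Hermite polynomials $\mathsf H_k$, Mehler's formula gives
$$f_{w,j}(y)=\sum_{k\ge0}\beta^{k/2}\,\mathsf H_k(j\sqrt{\eta_0})\,\mathsf H_k(\langle w,y\rangle).$$
Applying the formula again, with $\rho=\beta\langle w,w'\rangle$, gives
$$\mathbb E_0[f_{w,j}f_{w',j'}]=(1-\rho^2)^{-1/2}\exp\Bigl\{\frac{\eta_0(jj'\rho-\rho^2)}{1-\rho^2}\Bigr\}.$$
We claim that its average over $j,j'$ satisfies
$$\mathcal K(\rho):=(1-\rho^2)^{-1/2}e^{-\eta_0\rho^2/(1-\rho^2)}\cosh\frac{\eta_0\rho}{1-\rho^2}\le(1-\rho^2)^{-\kappa/2}.\tag{4.4}$$

Both sides are even and equal to one at zero, so we compare logarithmic derivatives. Since $\kappa-1=\eta_0(\eta_0-2)$, it suffices to show that, for $0<\rho<1$,
$$\tanh\frac{\eta_0\rho}{1-\rho^2}\le\frac{\eta_0\rho(1-b\rho^2)}{1+\rho^2},\qquad b=1-\frac2{\eta_0}.\tag{4.5}$$
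The right-hand side is at least one unless $(\eta_0-2)\rho(1+\rho)<1-\rho$. In that case, $\eta_0\ge1+\sqrt3$ implies
$$\rho<\frac12,\qquad b\rho^2<\frac{\rho(1-\rho)}{\eta_0(1+\rho)}\le\frac{3-2\sqrt2}{\eta_0}<0.07.$$
From $\sinh y\le ye^{y^2/6}$ we have $\coth^2y\ge y^{-2}+2/3$ for $y>0$. So (4.5) follows if
$$\tfrac23\eta_0^2-4\ge b(1+\rho^2)^2\frac{2-b\rho^2}{(1-b\rho^2)^2}.$$
The right-hand side is at most $\frac{25}{16}\cdot\frac{1.93}{0.93^2}\,b<3.5b$. Finally,
$$\tfrac23\eta_0^2-4-3.5b=\tfrac23\eta_0^2+7/\eta_0-7.5$$
is positive at $\eta_0=1+\sqrt3$ and increases beyond it. This proves (4.4).

Let $\tilde\theta$ be any procedure, before alignment of signs. For $i\ne k$, put $D=\mathbb E_{w,\theta}[\theta_i\theta_k\prod_lf_{w,\theta_l}(X_l)]$. Then
$$|\mathbb E[\tilde\theta_i\tilde\theta_k\theta_i\theta_k]|=|\mathbb E_0[\tilde\theta_i\tilde\theta_kD]|\le(\mathbb E_0D^2)^{1/2}.$$
Let $\sigma=\langle w,w'\rangle$ for an independent copy $w'$. Its density is at most $C\sqrt n(1-\sigma^2)^{(n-3)/2}$. By (4.4) and the inequality $1-\beta^2\sigma^2\ge(1-\sigma^2)^{\beta^2}$,
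$$\mathbb E_0D^2=\mathbb E\Bigl[\mathcal K(\rho)^m\tanh^2\frac{\eta_0\rho}{1-\rho^2}\Bigr]\le C\sqrt n\int_{-1}^1\sigma^2(1-\sigma^2)^{(n-3-\beta^2\kappa m)/2}\,d\sigma=O(m^{-1}).$$
Hence $\mathbb E(m^{-1}\sum_i\tilde\theta_i\theta_i)^2\to0$. The proportion of errors equals $(1-|m^{-1}\sum_i\tilde\theta_i\theta_i|)/2$, so its expectation under the prior tends to $1/2$. ∎

**Proof of Theorem 3.4(ii).** We show that either equal weights are nearly balanced, or the labels can be read from a quadratic statistic. The statistics resemble the moment estimators of Kong and Valiant (2017).

Let $p=(1/2,1/2)$, $M=\bar\Sigma+\mu\mu^\top$ and $d_{j,k}=\operatorname{tr}(\Sigma_j\bar\Sigma^k)/m$. For each $i$ and $k\ge1$, choose $k$ disjoint subsamples of size $\lfloor(m-1)/k\rfloor$ that omit $i$. Let $\hat M_1,\dots,\hat M_k$ be their second-moment matrices, and put
$$s_{i0}=\|X_i\|^2/m,\qquad s_{ik}=X_i^\top\hat M_1\cdots\hat M_kX_i/m.$$

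Below, $C_k$ depends only on $k$, $\eta$ and $\kappa$. Since $\mathbb E\langle y,X_1\rangle^4\le6(y^\top My)^2$, for fixed $y,y'$ we have
$$\mathbb E\{y^\top(\hat M_l-M)y'\}^2\le C_km^{-1}(y^\top My)(y'^\top My').$$
Summing over the columns $y$ of $M^{1/2}$ and using $\operatorname{tr}M^2=O(m)$ gives
$$\mathbb E\|M^{1/2}\hat M_ly'\|^2\le C_k\|M^{1/2}y'\|^2.$$
Now replace $\hat M_1,\dots,\hat M_k$ by $M$ one at a time, from the left. Each replacement changes $s_{ik}$ by a term with second moment at most $C_km^{-3}\mathbb E(X_i^\top MX_i)^2=O(1/m)$. Given $\theta_i$, the remaining form $X_i^\top M^kX_i/m$ has mean $d_{\theta_i,k}+O(1/m)$ and variance $O(1/m)$. Therefore
$$\mathbb E(s_{ik}-d_{\theta_i,k})^2\le C_k/m.$$

Choose $K_m\to\infty$ so slowly that $K_m\le\log m$ and $\sum_{k\le K_m}C_k=o(\sqrt m)$. The procedure is as follows. If the sample standard deviation of $(s_{ik})_i$ exceeds $m^{-1/4}$ for some $k\le K_m$, take the first such $k$ and split these values at their sample mean. Otherwise, use the spectral clustering algorithm.

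Simultaneously for all $k\le K_m$, the root mean square of $(s_{ik}-d_{\theta_i,k})_i$ is $o_P(m^{-1/4})$. The sample standard deviation is thus
$$\bigl(\tfrac12+o_P(1)\bigr)|d_{1,k}-d_{-1,k}|+o_P(m^{-1/4}).$$
It follows that a split, when made, causes $o_P(m)$ errors. If $\max_{k\le K_m}|d_{1,k}-d_{-1,k}|>3m^{-1/4}$, a split is made with probability tending to one.

In the opposite case, the two sides of (2.4) differ by
$$\sum_{k\ge0}\ell^{-k-1}(d_{1,k}-d_{-1,k})=o(1),$$
because $0\le d_{j,k}\le\kappa$ for $k\ge1$. By (4.1), $\varrho(L)\le\kappa/(\eta-1)^2<1$, and $x$ is bounded in terms of $\eta$ and $\kappa$. Lemma 4.1 then bounds the error away from $1/2$. ∎

**Proof of Corollary 3.5.** The upper bound follows by letting $\kappa\downarrow0$ in (3.1). For the lower bound, take $\Sigma_j=I_n$ with $\mu$ known. Given the data, the labels are independent. The conditional expected error proportions of $\tilde\theta$ and $-\tilde\theta$ are both at least that of the Bayes rule, and their conditional variances are at most $1/(4m)$. So every procedure has misclustering probability at least $\Phi(-\sqrt\eta)-O(m^{-1/2})$. ∎

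### 4.5. Proof of Lemma 4.1

Condition on the labels. We may assume that the class sizes satisfy $m_j/m\to1/2$. Let $P_j$ be the coordinate projection of $\mathbb R^m$ onto class $j$. For a pair $b=(b_1,b_{-1})$, write $[b]=\sum_jb_jP_j$.

For a positive pair $z$ with $\sum_j1/(2z_j)<1$, define
$$B=\sum_j\frac{\Sigma_j}{2z_j},\quad T=(I-B)^{-1},\quad F_j(z)=z_j+\frac{\operatorname{tr}(\Sigma_jT)}m,\quad L_{jk}(z)=\frac{\operatorname{tr}(\Sigma_jT\Sigma_kT)}{2z_k^2m}.$$
Call $z$ *$\delta$-stable* if $\sum_j1/(2z_j)\le1-\delta$ and $\varrho(L(z))\le1-\delta$. We use the following resolvent estimate, proved in Section 4.6.

**Lemma 4.2.** *Let $O\preceq\Sigma_j\preceq I$ and $\operatorname{tr}\Sigma_j^2\le\kappa m$. Let $H$ have independent rows $h_i^\top$ with $h_i\sim\mathcal N_n(0,\Sigma_{\theta_i}/m)$, and put $W=HH^\top$. Fix $\delta>0$. Let $z=z(m)$ be $\delta$-stable, let $\Lambda=F(z)+o(1)$, and let $b$ be a bounded nonnegative pair.*

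(a) *There are constants $\varepsilon,C>0$ such that, with probability tending to one, $[\Lambda]-W\succeq\varepsilon I$ and $\|W-[\Lambda-z]\|\le C$.*

(b) *The matrix $N=[z]([\Lambda]-W)^{-1}$ satisfies $\|N\|=O_P(1)$ and, uniformly in $i$,*
$$N_{ii}=1+o_P(1),\qquad(N[b]N^\top)_{ii}=\bigl((I-L(z))^{-1}b\bigr)_{\theta_i}+o_P(1).$$

Take $z_j=\ell/(2p_j)$. Then $T=\ell R$ and $L(z)=L$, so $z$ is $\delta$-stable for some fixed $\delta$ and all large $m$. With $\lambda=F_1(z)$, the hypothesis on (2.4) says that $(\lambda,\lambda)=F(z)+o(1)$.

Let $Y$ have rows $\theta_iX_i^\top/\sqrt m$, and put $G=YY^\top$. The numbers $\theta_i\langle\gamma_1(S_m),X_i\rangle$ form a leading eigenvector of $G$. We must count its negative entries.

*An approximate eigenvector.* Put $c_j=\Sigma_jv/\sqrt{a_j}$, with $c_j=0$ if $a_j=0$. Gaussian regression on $\langle v,X_i\rangle$ gives $Y=J+H$, where:

- $J$ has rows $(\mu+\xi_ic_{\theta_i})^\top/\sqrt m$, with independent standard normal $\xi_i$;
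- $H$ is independent of $J$, satisfies $Hv=0$, and is as in Lemma 4.2 with covariances $\Sigma_j-c_jc_j^\top$.

These rank-one changes alter $F(z)$ and $L(z)$ by $O(1/m)$. So Lemma 4.2 applies to $H$ with $\Lambda=(\lambda,\lambda)$. Put
$$Q=(\lambda I-HH^\top)^{-1},\qquad y=Jv,\qquad u=Qy.$$
The entries of $y$ are $(1+\sqrt{a_{\theta_i}}\,\xi_i)/\sqrt m$.

The law of $H$ is invariant under $H\mapsto\mathcal OH$, where $\mathcal O$ is orthogonal and commutes with $P_1$. Suppose that $\mathcal M(\mathcal OH)=\mathcal O\mathcal M(H)\mathcal O^\top$ and $\|\mathcal M\|=O_P(1)$. For vectors $y',y''$ of norm $O_P(1)$ that are independent of $H$,
$$y'^\top\mathcal My''=\sum_j(y'^\top P_jy'')\frac{\operatorname{tr}(P_j\mathcal M)}{m_j}+o_P(1).\tag{4.6}$$
Indeed, the sum is the mean over a Haar-distributed $\mathcal O$, and the corresponding variance is $O_P(1/m)$. For the same reason, $y^\top QHc=o_P(1)$ for every bounded deterministic vector $c$.

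The rows of $J$, and $v$ itself, lie in the span of $\mu,c_1,c_{-1}$. On this span $H$ has norm $O_P(1)$. The preceding remarks give $JH^\top u=o_P(1)$ and, by Lemma 4.2(b),
$$J^\top u=\sum_j\frac{J^\top P_jy}{z_j}+o_P(1)=\sum_j\frac{\mu+\Sigma_jv}{2z_j}+o_P(1)=v+o_P(1).$$
Since $Hv=0$, we also have $HJ^\top u=o_P(1)$. Consequently,
$$Gu=y+HH^\top u+o_P(1)=\lambda u+o_P(1).\tag{4.7}$$
Moreover, $\|u\|=O_P(1)$ and $y^\top u=\sum_j(1+a_j)/(2z_j)+o_P(1)\ge1/\ell+o_P(1)$. So $\|u\|$ is bounded away from zero with probability tending to one.

*The true eigenvector.* The matrix $Y$ is a rank-one perturbation of its centred version. Applying Lemma 4.2(a) to that version, and using interlacing, shows that the second eigenvalue of $G$ is at most $\lambda-\varepsilon$ with probability tending to one. By (4.7), $\lambda_1(G)=\lambda+o_P(1)$, and the projection $\hat u$ of $u$ onto the leading eigenvector satisfies $\|\hat u-u\|=o_P(1)$.

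One of the $z_j$ may diverge, so we need a weighted form of this bound. The matrix $E=G-\lambda I+[z]$ has norm $O_P(1)$ by Lemma 4.2(a). Hence
$$[z]\hat u=E\hat u+o_P(1)=Eu+o_P(1)=[z]u+o_P(1)=Ny+o_P(1).$$
Apply (4.6) to $N$ and to $N^\top P_jN$, and use Lemma 4.2(b) with $b=\mathbf 1+a$. Within class $j$, the entries of $\sqrt m\,[z]\hat u$ then have empirical mean $1+o_P(1)$ and empirical second moment
$$m_j^{-1}\operatorname{tr}\bigl(P_jN[\mathbf 1+a]N^\top\bigr)+o_P(1)=1+x_j+o_P(1).$$

*Counting signs.* The law of $G$ is invariant under conjugation by those $\mathcal O$ that fix the all-ones vector. Normalize the leading eigenvector to have unit length and positive sum. Given its class-wise means and variances, its centred part in class $j$ is then uniform on a sphere of dimension $m_j-2$. The empirical distribution of its standardized entries therefore converges in probability to $\mathcal N(0,1)$.

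Thus the proportion of non-positive entries in class $j$ is $\Psi(x_j)+o_P(1)$, and the proportion of zero entries is $o_P(1)$. Since $x$ is bounded, $\Psi(x_j)$ is bounded away from $1/2$. This orientation is therefore the one with fewer errors, with probability tending to one. Taking expectations and using exchangeability proves the lemma. ∎

### 4.6. Proof of Lemma 4.2

We use two standard tools (Vershynin, 2018, Theorems 6.2.1 and 7.2.1). The Hanson–Wright inequality states that, for a standard normal vector $\xi$,
$$\mathbb P(|\xi^\top A\xi-\operatorname{tr}A|>s)\le2\exp\bigl(-c\min\{s^2/\|A\|_F^2,\ s/\|A\|\}\bigr).$$
Slepian's inequality states that, of two centred Gaussian processes with equal variances, the one with larger covariances has the stochastically smaller supremum. Constants below depend only on $\kappa$, $\delta$ and the bound on $b$.

*Step 1: preliminary bounds.* Put $d_j=\operatorname{tr}\Sigma_j/m$. For a unit vector $u$, the covariance of $\sqrt mH^\top u$ is a convex combination of $\Sigma_1$ and $\Sigma_{-1}$. The Hanson–Wright inequality and a $1/4$-net of the sphere in $\mathbb R^m$ give the first of the bounds
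$$\|W-[d]\|\le C,\qquad\|H\Sigma_j^{1/2}\|\le C,\tag{4.8}$$
with probability tending to one. The second follows by applying the first to $H\Sigma_j^{1/2}$, since $\operatorname{tr}(\Sigma_j\Sigma_k)\le\kappa m$.

For $\delta$-stable $z$, we have $z_j\ge1/2$, $\|T\|\le1/\delta$ and
$$0\le F_j(z)-z_j-d_j=\operatorname{tr}(\Sigma_jBT)/m\le C/\min_kz_k.\tag{4.9}$$
With (4.8), this proves the second claim in (a).

The trace of a product of boundedly many matrices of bounded norm is $O(m)$ whenever two of the factors are covariances $\Sigma_j,\Sigma_k$. So $L(z)$ and the second derivatives of $F$ are bounded, and for small pairs $e$,
$$F(z+e)=F(z)+(I-L(z))e+O(\|e\|^2).\tag{4.10}$$
Since $\det(I-L(z))\ge\delta^2$, the nonnegative matrix $(I-L(z))^{-1}$ is also bounded.

Increasing the coordinates of $z$ preserves $\delta$-stability. Indeed, symmetrizing $L(z)$ gives
$$\varrho(L(z))=\max_{\alpha\ge0,\ \|\alpha\|=1}\frac{\operatorname{tr}(A_\alpha TA_\alpha T)}{2m},\qquad A_\alpha=\sum_j\frac{\alpha_j\Sigma_j}{z_j}.$$
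This trace is monotone in each of the positive semidefinite matrices $A_\alpha$ and $T$, and both decrease as $z$ increases.

*Step 2: the edge of the spectrum.* We show that, if $\sum_j1/(2z_j)\le1-\delta/2$, then for every fixed $\varepsilon>0$,
$$\mathbb P\bigl(W\preceq[F(z)]+\varepsilon I\bigr)\to1.\tag{4.11}$$
The event says that $u^\top Hw\le1$ whenever $\|w\|\le1$ and $u^\top([F(z)]+\varepsilon I)u\le1$.

We use a two-block form of the comparison in Gordon (1985). Put $u_j=P_ju$ and $w_j=\Sigma_j^{1/2}w$. Take independent standard normal $g_j\in\mathbb R$, $\chi_j\in P_j\mathbb R^m$ and $\xi_j\in\mathbb R^n$, and define
$$\mathcal X=\sqrt m\,u^\top Hw+\sum_jg_j\|u_j\|\|w_j\|,\qquad\mathcal Y=\sum_j\bigl(\|w_j\|\chi_j^\top u_j+\|u_j\|\xi_j^\top w_j\bigr).$$
The variances agree, and the covariance of $\mathcal X$ exceeds that of $\mathcal Y$ by
$$\sum_j(\|u_j\|\|u_j'\|-u_j^\top u_j')(\|w_j\|\|w_j'\|-w_j^\top w_j')\ge0.$$
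Restricting to $g_1,g_{-1}\ge0$ and applying Slepian's inequality gives
$$\mathbb P(\sup u^\top Hw>1)\le4\,\mathbb P(\sup\mathcal Y>\sqrt m).$$

Fix a small $s>0$. Put $B'=(1+s)B$ and $\xi=m^{-1/2}\sum_j\|u_j\|\Sigma_j^{1/2}\xi_j$. With probability tending to one, $\|\chi_j\|^2/m\le(1+s)/2$. On this event, two applications of the arithmetic–geometric mean inequality give
$$2\mathcal Y/\sqrt m\le\bigl(u^\top[z]u+w^\top B'w\bigr)+\bigl(w^\top(I-B')w+\xi^\top(I-B')^{-1}\xi\bigr).$$
The last term is a quadratic form in $(\|u_1\|,\|u_{-1}\|)$. By Chebyshev's inequality, its coefficients are
$$1\{j=k\}\operatorname{tr}(\Sigma_jT)/m+O(s)+O_P(m^{-1/2}).$$
For small $s$, with probability tending to one, we thus have for all admissible $u,w$
$$2\mathcal Y/\sqrt m\le\|w\|^2+u^\top([F(z)]+\varepsilon I)u\le2.$$
This proves (4.11).

Now let $z$ be $\delta$-stable, and put $z'=z-4\varepsilon(I-L(z))^{-1}\mathbf 1$. For small $\varepsilon$, (4.10) gives $F(z')\le F(z)-3\varepsilon\mathbf 1$. Applying (4.11) at $z'$ yields $[F(z)]-W\succeq2\varepsilon I$ with probability tending to one. This completes (a).

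*Step 3: a self-consistent equation.* Work on the event where (4.8) holds and $[F(z)]-W\succeq\varepsilon I$. Put
$$Q=([F(z)]-W)^{-1},\qquad\hat T=(I-H^\top[F(z)]^{-1}H)^{-1}=I+H^\top QH.$$
Let $\hat T_i$ be the same matrix with observation $i$ deleted. The Schur complement and Sherman–Morrison formulas give
$$\frac1{Q_{ii}}=F_{\theta_i}(z)-h_i^\top\hat T_ih_i,\qquad\hat T-I=\sum_iQ_{ii}\hat T_ih_ih_i^\top,\qquad\operatorname{rank}(\hat T-\hat T_i)\le1.\tag{4.12}$$

By (4.8), the matrices $\Sigma_j^{1/2}\hat T\Sigma_k^{1/2}$ and $\Sigma_j^{1/2}\hat T_i\Sigma_k^{1/2}$ have operator norm at most $C$ and Frobenius norm at most $C\sqrt m$. For $\hat T_i$, this holds on the corresponding event with observation $i$ deleted. That event contains the present one and is independent of $h_i$.

Call $A$ a *test matrix* if $A=A_0\Sigma_j$ for some $j$ and some deterministic $A_0$ of bounded norm. For $A=I$ or a test matrix, the Hanson–Wright inequality, a union bound and the rank bound in (4.12) give
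$$\max_i\bigl|h_i^\top A\hat T_ih_i-\operatorname{tr}(A\hat T\Sigma_{\theta_i})/m\bigr|=o_P(1).\tag{4.13}$$
Put $\Delta_j=\operatorname{tr}\{\Sigma_j(\hat T-T)\}/m$. The case $A=I$ shows that, uniformly in $i$,
$$1/Q_{ii}=z_{\theta_i}-\Delta_{\theta_i}+o_P(1).\tag{4.14}$$

Next use the identity $\hat T-T=(\hat T-I-\hat TB)T$. If $A$ is a test matrix, so is $TA$. Hence, on the event $\|\Delta\|\le1/4$, (4.12)–(4.14) give
$$\frac{\operatorname{tr}\{A(\hat T-T)\}}m=\sum_k\frac{\Delta_k}{2z_k^2}\,\frac{\operatorname{tr}(TA\hat T\Sigma_k)}m+O(\|\Delta\|^2)+o_P(1).$$
The normalized traces on the right are bounded, by the Frobenius bounds above.

Taking $A=\Sigma_kT\Sigma_j$ shows that
$$\operatorname{tr}(T\Sigma_j\hat T\Sigma_k)/m=2z_k^2L_{jk}(z)+O(\|\Delta\|)+o_P(1).$$
Taking $A=\Sigma_j$ then gives $(I-L(z))\Delta=O(\|\Delta\|^2)+o_P(1)$. So there is a constant $c_0>0$ such that
$$\|\Delta\|\,1\{\|\Delta\|\le c_0\}=o_P(1).\tag{4.15}$$

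*Step 4: removing the restriction on $\Delta$.* Let $\Delta(s)$ be the value of $\Delta$ at the $\delta$-stable point $z+s\mathbf 1$, where $s\ge0$. For large $s$, (4.8) and (4.9) give $\|Q\|\le1/(s-C)$ and $\Delta(s)=O(1/s)$. Hence $\|\Delta(s_0)\|\le c_0$ for a constant $s_0$, with probability tending to one.

For any two points at which the event of Step 3 holds, the resolvent identity and (4.8) give $\|\Delta(s)-\Delta(s')\|\le C|s-s'|$. Descend from $s_0$ to $0$ along a finite grid of mesh at most $c_0/(2C)$, applying (4.15) at each point. This yields $\Delta(0)=o_P(1)$. By (4.14),
$$\max_i|1/Q_{ii}-z_{\theta_i}|=o_P(1).\tag{4.16}$$

*Step 5: proof of (b).* By (a), $N=I+(W-[\Lambda-z])([\Lambda]-W)^{-1}$ has bounded norm. By the resolvent identity, replacing $\Lambda$ with $F(z)$ changes $N$ by $o_P(1)$ in norm. We may therefore take $\Lambda=F(z)$, and (4.16) gives $N_{ii}=1+o_P(1)$.

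Put $\beta=(I-L(z))^{-1}b\ge0$. For small fixed $s>0$, let $Q_s$ be the matrix $Q$ at the $\delta$-stable point $z+s\beta$. By (4.10), $F(z+s\beta)-F(z)=sb+O(s^2)$. The resolvent identity gives, in operator norm,
$$[z](Q-Q_s)[z]=sN[b]N^\top+O(s^2).$$
By (4.16) at $z$ and at $z+s\beta$, the $i$th diagonal entry on the left equals $s\beta_{\theta_i}+O(s^2)+o_P(1)$, uniformly in $i$. Divide by $s$, let $m\to\infty$, and then let $s\downarrow0$. ∎
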